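# Sample Exponents for Shadow Tomography of Hard-Core Anyon Chains: A Transition at the Semion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random pairing protocols estimate $k$-body correlators of conserved particles on $V$ sites from about $V^k$ samples, and this scaling has been conjectured to be optimal. We show that the answer depends on the exchange statistics. We consider hard-core abelian anyons on a chain with exchange phase $e^{i\pi\alpha}$, $0\le\alpha\le1$, at fixed $k$ and small additive error. Each copy may be measured by an arbitrary, adaptively chosen, number-conserving measurement. The optimal exponent of $V$ equals $k$ if and only if $\alpha\ge1/2$. We determine it at every $\alpha$ for $k=1$, for $k=2$, and to leading order as $k\to\infty$. It is $\min(1,2\alpha)$ for $k=1$ and is not monotone in $\alpha$ for $k=2$. We also find the one-body sample complexity, up to a factor $V^{o(1)}$, when any fixed number of copies may be measured jointly. These results count samples, not gates.

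---

A classical shadow is a measurement record from which many observables can be estimated afterwards [1]. For $V$ qubits, all few-body observables can be learned from $O(\log V)$ copies. Atoms obey a superselection rule, so only number-conserving measurements are available. Hearth, Flynn, Chandran and Laumann [2] met this constraint with the All-Pairs protocol, which mixes randomly paired sites. A string with $n_+$ creation and $n_+$ annihilation operators then costs $O(V^{n_+})$ samples, for hard-core bosons and fermions alike. They conjectured that this power of $V$ cannot be improved.

The two kinds of particle behave differently once every number-conserving measurement is allowed. For bosons, averaging the qubit protocol over a global phase removes the power of $V$. For fermions, $V^{n_+}$ is both attainable [3] and necessary. King, Gosset, Kothari and Babbush [4] proved the lower bound for Majorana strings, and Koizumi, Wada, Takama and Yoshioka [5] obtained matching bounds at fixed particle number.

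Between these cases lie the anyons, which are now realized with cold atoms in one dimension [6]. Their operators commute up to a phase. King, Wan and McClean [7] showed, for qudit displacement operators, that such phases can defeat even multi-copy measurements. We know of no published matching bounds for anyon correlators at any intermediate phase.

In this article we prove such bounds. The conjectured power is optimal exactly on the fermionic side of the semion. We first state the results and describe the mechanism. Complete proofs are in the Supplemental Material.

*Background and Notation—* Let $a_x$ annihilate a hard-core boson at site $x\in\{1,\dots,V\}$, with $V$ even. Put $n_x=a_x^\dagger a_x$ and $Z_x=1-2n_x$. The anyon operators are
$$\psi_x=a_x\exp\Big(i\pi\alpha\sum_{z<x}n_z\Big).$$
The values $\alpha=0,\tfrac12,1$ describe bosons, semions and fermions. A *string* is a product of $n_+$ operators $\psi^\dagger$, $n_+$ operators $\psi$ and $n_z$ operators $Z$, all on distinct sites. The strings with $n_+,n_z\le k$ determine the $k$-body reduced density matrix.

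Let $M_k$ be the least number of copies needed to estimate all these strings to additive error $\varepsilon$, with probability at least $2/3$, in every state that commutes with the particle number. Copies are measured one at a time. Each measurement is a POVM that commutes with the particle number and may depend on earlier outcomes.

We fix $k$ and $\alpha$, and take $\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0(k)$. The *sample exponent* $\Gamma_k$ is any limit point of $\log(\varepsilon^2M_k)/\log V$ as $V\to\infty$. Our statements hold for every limit point.

Write $\Delta(\beta)\in[0,1]$ for the distance from $\beta$ to the nearest even integer, and set
$$\kappa_Q=\Delta(Q^2\alpha).$$

*Sample Complexity—*

**Theorem 1.** In this setting:

(a) For every $k\ge1$, $\Gamma_k=k$ if $\alpha\ge1/2$, and $\Gamma_k<k$ if $\alpha<1/2$.

(b) $\Gamma_1=\min(1,2\alpha)$, and $\Gamma_2$ is given by Table I.

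(c) $\Gamma_k=2k^2\alpha$ whenever $\alpha\le1/(2k^2)$.

(d) For every $\alpha$,
$$\lim_{k\to\infty}\frac{\Gamma_k}{k}=g(\alpha):=\max_{Q\ge1}\frac{\min(1,2\kappa_Q)}{Q}.$$

| $\alpha$ | $[0,\frac18]$ | $[\frac18,\frac16]$ | $[\frac16,\frac14]$ | $[\frac14,\frac13]$ | $[\frac13,\frac12]$ | $[\frac12,1]$ |
|---|---|---|---|---|---|---|
| $\Gamma_2$ | $8\alpha$ | $1$ | $6\alpha$ | $2-2\alpha$ | $4\alpha$ | $2$ |

*Table I. The two-body sample exponent.*

Near the bosonic point, $g(\alpha)\sim\sqrt{2\alpha}$.

**Theorem 2.** Fix $t\ge1$, allow adaptive number-conserving measurements on up to $t$ copies at a time, and let $\varepsilon\le\varepsilon_0(t)$. The optimal number of copies for estimating all $\langle\psi_x^\dagger\psi_y\rangle$ to error $\varepsilon$ is
$$V^{o(1)}\min_{1\le s\le t}\ \varepsilon^{-2s}\,V^{\min(1,\,2\Delta(s\alpha))}.$$

At constant $\varepsilon$, the exponent is therefore governed by rational approximations to $\alpha/2$. For irrational $\alpha$ it is positive for every $t$, and it is at most $4/(t+1)$ by Dirichlet's theorem.

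*The Reference Protocol—* The strings are compressions of unitaries that commute up to phases. We attach an auxiliary *reference* system whose operators carry the opposite phases, and measure the commuting products. This is the principle behind heterodyne detection [8] and conjugate-copy measurements [7]. The signal is multiplied by an expectation value in the reference, so the task is to make these expectation values large.

A cluster of total charge $Q$ has exchange parameter $Q^2\alpha$. If it can sit at any of $n$ positions, a reference made of oscillators covers them all at a sample cost $n^{\kappa_Q}$. Two clusters with equal $|Q|$ can instead be *tied*, by fixing the sum of their positions. Their phases then cancel, and running through the sums costs a factor of order $n$. For two single anyons the costs are $n^{2\alpha}$ and $n$, which cross at the semion. A general string forms different clusters on different length scales, and we choose among these options scale by scale (Supp. III).

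*Analysis of the Lower Bound—* The particle and hole density matrices are both positive, and they differ by the exchange phase above the diagonal. This confines a generating polynomial to a sector of the complex plane, whose opening angle limits the polynomial's growth. The result is an uncertainty relation with a fractional exponent (Supp. IV).

To treat several clusters, we use the reference measurements themselves to remove one or two clusters at a time. For $k=2$ and $\alpha\le1/2$, the hard cases are four separated anyons, one doublet with two single anyons, and two doublets. They give
$$\Gamma_2=\max\{4\alpha,\ 2\alpha+\kappa_2,\ \min(1,2\kappa_2)\}.\tag{1}$$

*Experimental considerations—* The one-body exponent is attained by two explicit procedures. For $\alpha\ge1/2$, pair each site $x$ with $c-x$ for a random $c$. Hopping operators on nested pairs commute, so they can be measured together, and any given pair occurs with probability at least $1/(2V)$.

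For $0<\alpha<1/2$, image the density weakly, with noise power proportional to $|\sin(p/2)|$ at wave number $p$. Then read each site in a random transverse basis. This yields an unbiased estimator of $\langle\psi_x^\dagger\psi_y\rangle$ with variance $O(|x-y|^{2\alpha})$ (Supp. VII). The readout needs a common phase reference, whose overall phase drops out.

*Outlook—* For $k\ge3$ and $1/(2k^2)<\alpha<1/2$, we obtain bounds and the large-$k$ limit, but no general exact formula. We have not optimized gate counts, and our upper bounds do not address the conjecture of Ref. [2] when it is restricted to one layer of gates. The exponents for non-abelian anyons are a natural next question.

---

# Supplemental Material

## I. Strings as Unitary Operators

Embed each site in $\ell^2(\mathbb Z)$ as the span of $|0\rangle$ and $|1\rangle$. Let $U_z$ raise $n_z$ by one, and put $Z_z=(-1)^{n_z}$. The *charge* of a string is the vector $q\in\{0,\pm1\}^V$ that is $+1$ at each $\psi^\dagger$ and $-1$ at each $\psi$. Define the unitary
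$$W_q=\bigotimes_z U_z^{q_z}\exp\Big(i\pi\alpha\,n_z\sum_{x<z}q_x\Big),$$
and let $S_q$ be its compression to the hard-core space. Since $\sum_xq_x=0$, a string of charge $q$ equals $S_q$ times its $Z$ factors, up to a known phase. In hard-core states, including states of several copies, we may replace $S_q$ by $W_q$ inside expectation values.

Direct multiplication gives
$$W_qW_{q'}=e^{i\pi\alpha\,\omega(q,q')}W_{q'}W_q,\qquad \omega(q,q')=\sum_{x,y}\operatorname{sgn}(y-x)\,q_xq'_y.\tag{S1}$$

A *$\beta$-family* is a list of unitaries $\phi_1,\dots,\phi_n$ with $\phi_x\phi_y=e^{i\pi\beta}\phi_y\phi_x$ for $x<y$. We reduce $\beta$ modulo 2 to $[-1,1]$ and write $\kappa=|\beta|=\Delta(\beta)$. The adjoints of a $\beta$-family form a $\beta$-family. Under termwise tensor products, the parameters add.

For a matrix $K$, define its twist by
$$K^{(\beta)}_{xy}=e^{i\pi\beta\operatorname{sgn}(y-x)}K_{xy}.$$
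In any state, the Gram matrix $G_{xy}=\langle\phi_x^\dagger\phi_y\rangle$ satisfies $G^{(\beta)}_{xy}=\langle\phi_y\phi_x^\dagger\rangle$. Hence
$$G\succeq0,\qquad G^{(\beta)}\succeq0.\tag{S2}$$

## II. References

A *reference of visibility $v$* for a set $\mathcal Q$ of charges consists of unitaries $R_q$, $q\in\mathcal Q$, obeying the relations (S1), together with a known state in which $|\langle R_q\rangle|^2\ge v$ for all $q$.

**Lemma 1.** Given such a reference, $O(\log V/(v\varepsilon^2))$ copies estimate all strings with charge in $\mathcal Q$ and $n_+,n_z\le k$. The failure probability can be made any fixed inverse power of $V$.

*Proof.* Prepare the complex conjugate of the reference state and choose a uniformly random set $D$ of sites. The unitaries $W_q\otimes\bar R_q$ with $\operatorname{supp}q\cap D=\emptyset$ commute with each other and with every $Z_z$, $z\in D$. Measure them all jointly.

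With probability $2^{-2n_+-n_z}$, all factors of a given string are among those measured. In that event, record the product of their outcomes multiplied by $2^{2n_++n_z}/\overline{\langle R_q\rangle}$. Otherwise record zero. This estimator is unbiased and has modulus at most $8^kv^{-1/2}$. Hoeffding's inequality and a union bound give the sample count.

Finally, replace each element $E$ of the induced POVM by $\sum_NP_NEP_N$, where $P_N$ projects on particle number $N$. The new POVM conserves number and has the same statistics on every admissible state. ∎

**Lemma 2.** There is a $\beta$-family $R_1,\dots,R_n$ and a state in which $\langle R_x\rangle=\sqrt v$ for all $x$, with $v\ge(e^2n)^{-\kappa}$.

*Proof.* The matrix $\Sigma_{xy}=\operatorname{sgn}(y-x)$ has eigenvectors $(e^{ipx})_x$ and eigenvalues $i\cot(p/2)$, where $p=\pi(2j-1)/n$ and $1\le j\le n$. Put $A=i\pi\beta\Sigma/2$. Then $|A|$ is real, and $|A|-A\succeq0$ is the Gram matrix of some vectors $w_x\in\mathbb C^n$.

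Let $R_x$ be the displacement of $n$ oscillators by $w_x$. The exchange phase for $x<y$ is $e^{-2i\operatorname{Im}\langle w_x,w_y\rangle}=e^{i\pi\beta}$. The vacuum expectation is $e^{-|w_x|^2/2}$, where
$$|w_x|^2=\frac{\pi\kappa}{2n}\sum_p|\cot(p/2)|\le\kappa\sum_{j=1}^n\frac2{2j-1}\le\kappa(2+\log n).\qquad∎$$

## III. Upper Bounds

In this section $\alpha$ may be any real number, and the strings have $n_+=k\ge1$.

### A. Separating the scales

Fix an integer $J$ and let $b=\lceil V^{1/J}\rceil$. Label the sites in order by words of $J$ digits in base $b$. The prefixes of the $2k$ charged sites form an ordered tree of depth $J$. For a non-root node $u$, define:

- $d_u$, its last digit, and $p_u$, the word of its parent;
- $m_u$, the number of leaves below it;
- $Q_u$, the total charge of those leaves.

Call $u$ *lone* if it has no siblings. The *skeleton* of $q$ records the shape of the tree, the signs of the leaves and the digits of all nodes that are not lone. At most $4k$ nodes are not lone, so there are $O(b^{4k})$ skeletons. Constants may depend on $k$ and $J$.

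If $q$ and $q'$ have the same skeleton, then
$$\omega(q,q')=\sum_{u\text{ lone}}Q_u^2\,\operatorname{sgn}(d'_u-d_u)\,\mathbf 1[p_u=p'_u].\tag{S3}$$

To prove this, compare leaf $a$ of $q$ with leaf $a'$ of $q'$ in (S1). Suppose some common ancestor, possibly the leaf itself, has $d_u\ne d'_u$. The highest such $u$ is lone, has $p_u=p'_u$, and determines the sign. Summing over all pairs of leaves below $u$ gives its term in (S3).

If there is no such ancestor, then either $a=a'$ and the sign is zero, or the skeleton fixes the order of the two leaves. In the latter case, the terms $(a,a')$ and $(a',a)$ cancel.

### B. Freezing and tying

Fix a skeleton. Declare each lone node to be *frozen*, *tied* to one other lone node, or *free*. Split the charges with this skeleton into classes, by fixing $d_u$ for each frozen node and $d_u+d_{\tilde u}$ for each tied pair.

We require two conditions of a tied pair. First, $|Q_u|=|Q_{\tilde u}|$. Second, within each class, the words $p_u$ and $p_{\tilde u}$ determine each other. Define the cost
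$$X=\#\{\text{frozen nodes}\}+\#\{\text{tied pairs}\}+\sum_{u\text{ free}}\kappa_{Q_u}.$$

**Lemma 3.** The strings with this skeleton can be estimated from $O(b^X\varepsilon^{-2}\log V)$ copies.

*Proof.* Within a class, the frozen terms of (S3) vanish and the tied terms cancel. For each free node $u$ and each possible parent word $p$, take a separate $Q_u^2\alpha$-family $R^{u,p}$ of size $b$ from Lemma 2. Set
$$R_q=\prod_{u\text{ free}}R^{u,p_u}_{d_u}.$$
By (S3), this is a reference for the class. Its inverse visibility is at most $\prod_{u\text{ free}}(e^2b)^{\kappa_{Q_u}}$. Each frozen node multiplies the number of classes by at most $b$, and each tied pair by at most $2b$. Apply Lemma 1 to every class. ∎

If every skeleton admits cost at most $X$, the sample exponent of these strings is therefore at most
$$(X+4k)/J.\tag{S4}$$

**Lemma 4.** Suppose level $j_0$ consists of $2m$ nodes with equal $|Q_u|$. Then the lone nodes on levels $1,\dots,j_0$ can be frozen or tied at total cost at most $m(j_0+1)$.

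*Proof.* Call the nodes of level $j_0$ tips. Working up the tree, pair off the unmatched tips below each node, leaving at most one. All tips end up matched, and every node with at least two tips below it contains a matched pair.

For a matched pair, let $j^*$ be the first level on which each of its two tips is the only tip below its ancestor. Tie the two ancestors on every level $j$ with $j^*<j\le j_0$. These ancestors are lone and have equal $|Q|$. Freeze all other lone nodes on levels up to $j_0$. The parent words of a tied pair consist of fixed digits and mutually tied digits, so they determine each other.

Assign each tie to its matched pair. Assign a frozen node with one tip to that tip's pair, and any other frozen node to a pair that it contains. Each pair receives at most one unit per level, except on level $j^*$, where it receives at most two. ∎

### C. Four bounds

A *pattern* is a list of nonzero integers $Q_c$ with $\sum_cQ_c=0$ and $\sum_c|Q_c|\le2k$. Its *weight* is $\sum_c\kappa_{Q_c}$. The nonzero charges on any level of the tree form a pattern. Call a pattern *doubled* if it has $k$ entries, all equal to $\pm2$.

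**Proposition 5.** The sample exponent of the strings with $n_+=k$ is at most each of:

1. $k$;
2. the largest weight of a pattern;
3. the larger of $k/2$ and the largest weight of a pattern that is not doubled;
4. $g(\alpha)k+4k/J+C(J,\alpha)$, for every $J$, where $C$ does not depend on $k$.

*Proof.* For 1, use Lemma 4 with $j_0=J$. For 2, leave every lone node free. For 3, use Lemma 4 down to the last doubled level, if there is one, and leave the remaining lone nodes free. In each case, let $J\to\infty$ in (S4).

For 4, we may assume $g>0$, since otherwise bound 2 is zero. Put $m_0=\lceil2/g\rceil$. By bound 1 we may also assume $2k\ge m_0$. Freeze every lone node with $m_u\ge m_0$. Each costs $1\le gm_u/2$.

The nodes with $m_u<m_0$ form maximal subtrees, whose roots are not lone. The *type* of such a subtree consists of its level, ordered shape and leaf signs. The number of types depends only on $J$ and $m_0$. Pair up subtrees of equal type, and freeze the lone nodes of those left over. At most one of each type is left over, so this costs at most $JC(J,\alpha)$.

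In a paired subtree, call a node *heavy* if it or one of its descendants has $\kappa_Q>1/2$. Tie each heavy lone node to its counterpart in the partner subtree. Within the subtree, ancestors of heavy nodes are heavy, so the condition on parent words holds. Leave the other lone nodes free.

A heavy node contains a charge $Q$ with $|Q|\le m_u$ and $g\ge1/|Q|$. Its half of the tie therefore costs $1/2\le gm_u/2$. A free node has $\kappa_{Q_u}\le1/2$, and so $\kappa_{Q_u}\le g|Q_u|/2\le gm_u/2$. Since $\sum_um_u=2k$ on each level, we obtain $X\le Jgk+JC$. ∎

## IV. Uncertainty Relations

Here $\lesssim$ hides a factor $C\log(2n)$, with $C$ independent of $n$ and of the state. The first lemma combines two classical tools: the Schwarz lemma and Bernstein's growth bound for polynomials.

**Lemma 6.** Let $K$ be a Hermitian $n\times n$ matrix with trace $\tau$, and suppose $K^{(\gamma)}\succeq0$ and $K^{(-\gamma)}\succeq0$. If $0\le\gamma\le1/2$, then
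$$\Big|\sum_{x<y}K_{xy}\Big|\lesssim n^{1-2\gamma}\tau.$$
If $1/2<\gamma\le1$, then $\sum_{x\ne y}K_{xy}\le\tau/|\cos\pi\gamma|$.

*Proof.* We may assume $\tau>0$ and $n\ge2$. Put $f(z)=\sum_{x<y}K_{xy}z^{y-x}$. Testing the two twists on the vector $(z^x)_x$ gives
$$\tau+2\operatorname{Re}\big(e^{\pm i\pi\gamma}f(z)\big)\ge0\qquad(|z|=1).\tag{S5}$$
Adding these inequalities at $z=1$ proves the second claim. By the minimum principle, (S5) holds strictly inside the unit disc.

Suppose $\gamma<1/2$. Put $\nu=1-2\gamma$ and $F=1+2\cos(\pi\gamma)f/\tau$. Then $F(0)=1$, and (S5) gives $|\arg F|<\pi\nu/2$ in the disc. By the Schwarz lemma,
$$F=\Big(\frac{1+h}{1-h}\Big)^{\nu}\quad\text{with}\quad|h(z)|\le|z|.$$
The right side has nonnegative Taylor coefficients in $h$. On the circle $|z|=1-1/n$, it follows that
$$|F-1|\le(2n)^\nu-1\le\nu(2n)^\nu\log(2n).$$
Since $\cos\pi\gamma=\sin(\pi\nu/2)\ge\nu$, we get $|f|\lesssim n^\nu\tau$ on that circle.

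If $\gamma=1/2$, then $e^{\pi f/\tau}$ has positive real part. The same argument gives $|f|\le(\tau/\pi)\log(2n)$ on the circle.

Finally, apply the maximum principle to $f(z)/z^{n-1}$ outside the circle. It shows that $|f(1)|$ is at most $(1-1/n)^{1-n}\le e$ times the maximum of $|f|$ on the circle. ∎

The hypothesis is preserved when $K_{xy}$ is replaced by $\bar c_xK_{xy}c_y$, so the lemma also bounds quadratic forms. For a finite list of operators, define
$$\mathcal N(\{B_\mu\})=\sup_{\text{states}}\sum_\mu|\langle B_\mu\rangle|^2.$$
We write $\circ$ for the entrywise product of matrices.

**Lemma 7.** Let $\phi,\phi'$ be $\beta$-families of size $n$, with Gram matrices $G,G'$ in any two states.

(a) $\mathcal N(\{\phi_x\})\lesssim n^{1-\kappa}$.

(b) $\|G\circ\bar G'\|\lesssim n^{\max(0,1-2\kappa)}$.

(c) If $\kappa\ge1/2$, then $\big\|\sum c_{xy}\,\phi_x\otimes\phi'_y\big\|^2\lesssim n\sum|c_{xy}|^2$.

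*Proof.* (a) By (S2), Lemma 6 applies to $G^{(\beta/2)}$ with $\gamma=\kappa/2$. Above the diagonal this matrix differs from $G$ by a constant phase, so $\|G\|\lesssim n^{1-\kappa}$. Cauchy–Schwarz gives $\sum_x|\langle\phi_x\rangle|^2\le\|G\|$.

(b) The matrix $G\circ\bar G'$ is positive semidefinite with unit diagonal. Its twists by $\pm\beta$ are $G^{(\beta)}\circ\bar G'$ and $G\circ\overline{G'^{(\beta)}}$. Both are positive semidefinite by (S2) and the Schur product theorem. Apply Lemma 6 with $\gamma=\kappa$.

(c) Regard both families as acting on the joint space. For unit vectors $\xi,\xi'$, put
$$A=\sum_x\phi_x^\dagger|\xi\rangle\langle\xi|\phi_x,\qquad A'=\sum_y\phi'_y|\xi'\rangle\langle\xi'|\phi_y'^\dagger.$$
Each of $\operatorname{Tr}A^2$ and $\operatorname{Tr}A'^2$ equals $\sum_{x,y}|G_{xy}|^2$ for the Gram matrix $G$ of some $\beta$-family. By (b), each is $\lesssim n$. Hence
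$$\sum_{x,y}|\langle\xi|\phi_x\otimes\phi'_y|\xi'\rangle|^2=\operatorname{Tr}AA'\lesssim n,$$
and Cauchy–Schwarz finishes the proof. ∎

The next lemma removes clusters from a tensor product, whatever the remaining factors are.

**Lemma 8.** Let $\phi,\phi'$ be $\beta$-families of size $n$, and let the $B_\mu$ be bounded operators on a further tensor factor.

(a) If $\kappa\le1/2$, then $\mathcal N(\{\phi_x\otimes B_\mu\})\le n^{1-\kappa+o(1)}\mathcal N(\{B_\mu\})$.

(b) If $\kappa\ge1/2$, then $\mathcal N(\{\phi_x\otimes\phi'_y\otimes B_\mu\})\le n^{1+o(1)}\mathcal N(\{B_\mu\})$.

*Proof.* Suppose that a single measurement gives unbiased estimators $\zeta_a$ of operators $\Phi_a$, and that in every state
$$\mathbb E\Big|\sum_ac_a\zeta_a\Big|^2\le\Lambda\sum_a|c_a|^2.\tag{S6}$$
Let $Y_\mu$ be the expectation of $B_\mu$ in the state conditioned on the outcome. Then $\langle\Phi_a\otimes B_\mu\rangle=\mathbb E[\zeta_aY_\mu]$. By Cauchy–Schwarz and (S6),
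$$\sum_a|\mathbb E[\zeta_aY_\mu]|^2\le\Lambda\,\mathbb E|Y_\mu|^2.$$
Summing over $\mu$ gives $\mathcal N(\{\Phi_a\otimes B_\mu\})\le\Lambda\,\mathcal N(\{B_\mu\})$. It remains to construct the measurements.

(a) Take $R_x$ from Lemma 2, with Gram matrix $G'$. Measure the commuting unitaries $\phi_x\otimes\bar R_x$ and divide the outcomes by $\sqrt v$. The second-moment matrix is $v^{-1}G\circ\bar G'$. By Lemma 7(b), $\Lambda\lesssim n^\kappa n^{1-2\kappa}$.

(b) We use a matching that is randomized on every scale, in the spirit of unpredictable paths [9]. Fix $J$, put $b=\lceil n^{1/J}\rceil$ and $\ell=2b-1$, and write the indices with $J$ digits in base $b$. For each word $p$ of length less than $J$, draw $r_p$ independently and uniformly from $\{0,\dots,\ell-1\}$. Match $x$ with $y$ when their digits satisfy
$$x_j+y_j=r_{x_1\cdots x_{j-1}}\quad\text{for all }j.$$
Each pair is matched with probability $\ell^{-J}$. The matching reverses order, so the matched operators $\phi_x\otimes\phi'_y$ commute. Measure them. Let $\zeta_{xy}$ be $\ell^J$ times the outcome for a matched pair, and zero for any other pair.

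Consider two pairs $(x,y)$ and $(x',y')$. Let $E_j$ indicate that they agree in the first $j$ digits of both entries. Let $A_j$ indicate that, in addition, their digit sums agree in position $j+1$.

Distinct pairs can both be matched only if $A_j-E_{j+1}=1$ for some $j$. They then share $j+1$ of the random variables, so both are matched with probability $\ell^{-2J+j+1}$. Including the diagonal, the second-moment matrix is
$$\Big(\sum_{j=0}^{J-1}\ell^{j+1}A_j-\sum_{j=1}^{J-1}\ell^jE_j\Big)\circ\mathsf G,$$
where $\mathsf G$ is the Gram matrix of the operators $\phi_x\otimes\phi'_y$.

Both $A_j$ and $E_j$ indicate equivalence relations. Thus $E_j\circ\mathsf G\succeq0$, and these terms can be dropped in an upper bound. The matrix $A_j\circ\mathsf G$ is block diagonal, and each block involves at most $b^{J-j}$ values of $x$ and of $y$. By Lemma 7(c), its norm is $\lesssim b^{J-j}$.

Hence $\Lambda\lesssim J2^Jb^{J+1}$. Since $J$ is arbitrary, the claim follows. ∎

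## V. Lower Bounds

We use the likelihood-ratio method of Refs. [4,10,11], in a sector of fixed particle number. For a set $\mathcal Q$ of nonzero charges with a common value of $n_+$, define
$$T_s=\frac1{|\mathcal Q|}\max_{\text{signs}}\ \mathcal N\big(\{W_q^{\pm1}\otimes\dots\otimes W_q^{\pm1}\}_{q\in\mathcal Q}\big).$$
The product has $s$ factors, and the signs do not depend on $q$.

**Lemma 9.** For small $\varepsilon$ and large $V$, estimating every $S_q$, $q\in\mathcal Q$, by adaptive $t$-copy measurements requires $\Omega\big(\min_{s\le t}\varepsilon^{-2s}/T_s\big)$ copies.

*Proof.* Let $P$ project on half filling, and define
$$\rho_0=\frac P{\operatorname{Tr}P},\qquad\rho_q=\rho_0(1+\eta O_q),\qquad O_q=S_q+S_q^\dagger.$$
The operator $S_q$ commutes with $P$, and satisfies $\operatorname{Tr}\rho_0S_q=0$, $S_q^2=0$ and $\|O_q\|\le1$. Moreover,
$$\operatorname{Tr}\rho_qS_q=\eta\operatorname{Tr}\rho_0S_q^\dagger S_q=\eta\,(4^{-n_+}+o(1)).$$
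Choose $\eta=O(\varepsilon)$ so that this equals $3\varepsilon$. For small $\varepsilon$ we have $\eta\le1/(2t)$.

A successful protocol distinguishes $\rho_0$ from each $\rho_q$. The corresponding laws $\mathbb P_0,\mathbb P_q$ of its record have total variation distance at least $1/3$. Pinsker's inequality gives $D(\mathbb P_0\|\mathbb P_q)\ge2/9$.

In one round, a POVM element $E$ has likelihood ratio
$$L_q=\langle(1+\eta O_q)^{\otimes t}\rangle_\sigma\ge\tfrac12,\qquad\sigma\propto P^{\otimes t}EP^{\otimes t}.$$
Expanding $L_q-1$ into fewer than $3^t$ terms gives
$$\frac1{|\mathcal Q|}\sum_q(L_q-1)^2\le9^t\max_{s\le t}\eta^{2s}T_s.$$

For $L\ge1/2$ we have $-\log L\le-(L-1)+(L-1)^2$. Under $\mathbb P_0$, each $L_q$ has conditional mean one. Apply the chain rule for relative entropy and average over $q$. A protocol with $M$ rounds must then satisfy
$$\tfrac29\le M\,9^t\max_{s\le t}\eta^{2s}T_s.\qquad∎$$

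Now fix a nonempty pattern $(Q_1,\dots,Q_m)$ and let $n=\lfloor V/2k\rfloor$. Cut the chain into $m$ consecutive windows, so that window $c$ contains $n$ disjoint slots of $|Q_c|$ consecutive sites. Let $\mathcal Q$ consist of the $n^m$ charges that fill one slot $x_c$ in each window with the sign of $Q_c$.

The total charge to the left of each window is fixed. Hence
$$W_q=\bigotimes_c\phi^c_{x_c},$$
where the factor on window $c$ depends only on $x_c$. Applying (S1) to charges that differ in one window shows that $\phi^c$ is a $Q_c^2\alpha$-family.

Take first $\lfloor k/Q\rfloor$ repetitions of $(Q,-Q)$. Apply Lemma 8(a) to each window if $\kappa_Q\le1/2$, and Lemma 8(b) to each pair of windows otherwise. Lemma 9 gives
$$\Gamma_k\ge\lfloor k/Q\rfloor\min(1,2\kappa_Q).\tag{S7}$$

Next take $(1,1,-2)$ with $\alpha\le1/2$. Apply Lemma 8(a) to the first two windows and Lemma 7(a) to the third. This gives
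$$\Gamma_2\ge2\alpha+\kappa_2.\tag{S8}$$

## VI. Proofs of the Theorems

### A. Theorem 1

We apply Proposition 5 separately to each value of $n_+\le k$. Occupation measurements handle $n_+=0$.

(a) Bound 1 gives $\Gamma_k\le k$. For $\alpha\ge1/2$, (S7) with $Q=1$ gives equality.

For $\alpha<1/2$, every $Q\ne0$ has $\kappa_Q\le|Q|/2$, with equality possible only when $|Q|=2$. Each of the finitely many patterns that are not doubled therefore has weight below $k$. Bound 3 covers the strings with $n_+=k$, and bound 1 covers the rest. Hence $\Gamma_k<k$.

(c) Every pattern has weight at most $\alpha\sum_cQ_c^2\le2k^2\alpha$. Bound 2 then matches (S7) with $Q=k$.

(b) The value of $\Gamma_1$ follows from (a) and (c), and that of $\Gamma_2$ for $\alpha\ge1/2$ follows from (a).

Let $k=2$ and $\alpha\le1/2$. Up to order and overall sign, the nonempty patterns are $(1,-1)$, $(1,1,-1,-1)$, $(1,1,-2)$ and $(2,-2)$. Their weights are $2\alpha$, $4\alpha$, $2\alpha+\kappa_2$ and $2\kappa_2$. The smaller of bounds 2 and 3 is the right side of Eq. (1). The three terms of Eq. (1) are also lower bounds, by (S7) with $Q=1$, by (S8), and by (S7) with $Q=2$. Substituting $\kappa_2=\min(4\alpha,2-4\alpha)$ gives Table I.

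(d) Choosing the maximizer $Q$ of $g$ in (S7) gives $\Gamma_k\ge gk-1$. Bound 4 gives $\limsup_k\Gamma_k/k\le g+4/J$ for every $J$. ∎

### B. Theorem 2

For the lower bound, use the pattern $(1,-1)$. On $s$ copies, and for any choice of adjoints, each window carries an $s\alpha$-family. Lemma 8 gives $T_s\le V^{-\min(1,2\Delta(s\alpha))+o(1)}$, and Lemma 9 applies.

For the upper bound, the case $s=1$ is Theorem 1. Let $2\le s\le t$. The unitaries $W_q^{\otimes s}$ obey (S1) with $s\alpha$ in place of $\alpha$, so Lemma 1 applies to them with the references built for $s\alpha$. By bounds 1 and 2 of Proposition 5, all $\langle S_q\rangle^s$ can be estimated to error $(\varepsilon/4)^s$ from
$$\varepsilon^{-2s}\,V^{\min(1,2\Delta(s\alpha))+o(1)}$$
copies. This determines each $|\langle S_q\rangle|$ to error $\varepsilon/4$. Output zero when the estimated modulus is below $3\varepsilon/4$.

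For the remaining charges we use the mimicking-state method of Refs. [4,11]. Find classically a state $\sigma$ with $|\operatorname{Tr}\sigma S_q|\ge\varepsilon/2$ for all of them. One exists, because the unknown state qualifies. We do not claim that this step is computationally efficient.

The operators $W_q$ in the state $\sigma$ form a reference of visibility $\varepsilon^2/4$. Lemma 1 completes the task with $O(\varepsilon^{-4}\log V)$ further copies, which is within the bound since $s\ge2$. The diagonal entries come from occupation measurements. ∎

## VII. Weak Imaging

Put $\theta=\pi\alpha>0$. Let $C$ be the $V\times V$ Toeplitz matrix with symbol $|\sin(p/2)|/\theta$, and let $\varphi$ be the centered Gaussian density with covariance $C$. Measure the density with Kraus operators $K_m=\varphi(m-n)^{1/2}$, where $m\in\mathbb R^V$ and $n=(n_1,\dots,n_V)$.

For $x<y$, let $q$ be the charge of $\psi_x^\dagger\psi_y$. Let $\chi$ equal $1$ strictly between $x$ and $y$, equal $1/2$ at $x$ and $y$, and vanish elsewhere. Since $\chi\cdot q=0$, a Gaussian integral gives
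$$\int dm\,e^{i\theta\chi\cdot m}K_m\,a_x^\dagger a_y\,K_m=\lambda\,e^{i\theta/2}\,\psi_x^\dagger\psi_y,$$
where
$$-\log\lambda=\tfrac18q^TC^{-1}q+\tfrac12\theta^2\chi^TC\chi.$$

With $r=y-x$ and a hat denoting the Fourier transform, set
$$I=\int_{-\pi}^{\pi}\frac{dp}{2\pi}\frac{|\hat q(p)|^2}{|\sin(p/2)|}=\frac4\pi\sum_{j=1}^r\frac2{2j-1}.$$
The variational formula $q^TC^{-1}q=\sup_c(2q\cdot c-c^TCc)$ gives $q^TC^{-1}q\le\theta I$. The identity $|\hat\chi|=\frac12|\hat q\cot(p/2)|$ gives $\theta^2\chi^TC\chi\le\theta I/4$. Thus $-\log\lambda\le\theta I/4$, and $\lambda\ge(e^2r)^{-\alpha}$.

Now measure $X$ or $Y$ on each site, with equal probability. Let $\zeta_x$ be the outcome, multiplied by $i$ if $Y$ was measured. This is an unbiased estimator of $a_x=(X_x+iY_x)/2$. Therefore
$$\lambda^{-1}e^{i\theta(\chi\cdot m-1/2)}\,\bar\zeta_x\zeta_y$$
is an unbiased estimator of $\langle\psi_x^\dagger\psi_y\rangle$, with modulus at most $(e^2r)^\alpha$. The measurement is made number-conserving as in Lemma 1.
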